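\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\rd}[1]{\langle #1\rangle}

\begin{document}

\title{On What Bounds on Events Miss under Instrument Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether sharp bounds on the probabilities of all events determine the identified set for the joint distribution of potential outcomes, when the treatment is binary and the instrument is binary, exogenous and monotone. They are known to do so for a binary outcome. For a continuous outcome, I show that they do if and only if $\omega=0$, where $\omega$ is the smaller of the overlaps of the compliers' outcome distributions with those of never-takers and of always-takers. More precisely, whenever the outcome is continuous and the data are consistent with the model, imposing the sharp bounds on the expectations of all functions with at most $L$ values leaves an error in total variation between $\omega/(98L)$ and $\omega/(L-1)$. For an outcome with three values, 36 explicit inequalities complete the bounds on events. For an outcome with $M$ values, functions with $(1-o(1))M^2$ distinct values are needed in the worst case.
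\end{abstract}

\section{Introduction}

This paper asks whether bounds on the probabilities of events exhaust what the monotonicity assumption of \cite{IA} reveals about the joint distribution of potential outcomes. The treatment $D$ and the instrument $Z$ are binary, and the outcome $Y$ takes values in a Borel set $\mathcal Y\subseteq\mathbf R$. Potential outcomes $Y_0,Y_1\in\mathcal Y$ and potential treatments $D_0,D_1\in\{0,1\}$ generate the data through
\begin{align}\label{eq:model}
Y=Y_D\quad\text{and}\quad D=D_Z~.
\end{align}
The instrument is nondegenerate, and it is exogenous and monotone:
\begin{align}
(Y_0,Y_1,D_0,D_1)&\perp Z~,\label{eq:exog}\\
D_1&\geq D_0~.\label{eq:mon}
\end{align}
For each event $\mathcal A\subseteq\mathcal Y^2$, the data and these assumptions give sharp bounds on $\text{Prob}\{(Y_0,Y_1)\in\mathcal A\}$. Suppose that a candidate distribution of $(Y_0,Y_1)$ respects all of these bounds. Must it belong to the identified set?

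Two earlier results suggest that it must. Without monotonicity, the identified set is described by bounds on events, as shown by \cite{BMM} and, with a minimal list of events for finite outcomes, by \cite{SGCR}. With monotonicity and a binary outcome, \citet[Proposition 2.1]{Kamat} obtains a description of the same form. Comparing the two descriptions event by event is how that paper finds that monotonicity has identifying content for the joint distribution, although it has none for the marginals when the model is consistent with the data \citep{BP,Kit21,BHMSV}. One would therefore expect a richer outcome to require only a longer list of events.

I show that in general no list of events suffices, and I determine the order of magnitude of what is lost. An event corresponds to a function of $(Y_0,Y_1)$ with two values. So consider, more generally, the distributions that respect the sharp bounds on the expectation of every function with at most $L$ values, and let $\Delta_L$ be their largest total variation distance from the identified set. The main result is that, for \emph{every} distribution of the data that has a continuous outcome and is consistent with the model,
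\[
\frac{\omega}{98L}\ \leq\ \Delta_L\ \leq\ \frac{\omega}{L-1}\qquad\text{for all }L\geq2~.
\]
Here $\omega$ is an identified number. It is the smaller of two overlaps: that between the untreated outcomes of compliers and never-takers, and that between the treated outcomes of compliers and always-takers. With a continuous outcome, then, either $\omega=0$ and events suffice, or no finite $L$ suffices.

I also study outcomes with $M<\infty$ values. Under a full support condition, events suffice only when $M=2$, or when $M=3$ and both complier marginals are uniform. For $M=3$, I list the missing inequalities. As $M$ grows, the number of values needed in the worst case is asymptotically $M^2$, which is the most that any function on $\mathcal Y^2$ can have. Remarks \ref{rem:exog}--\ref{rem:proofs} relate these results and their proofs to earlier work.

\section{Identification Analysis}

For a finite measure $\nu$, write $|\nu|$ for its total mass and $\nu[f]$ for $\int f\,d\nu$. Write $\nu\wedge\nu'$ for the largest measure below both $\nu$ and $\nu'$. All functions are bounded and Borel measurable. I refer to values $x$ of $Y_0$ as rows and to values $y$ of $Y_1$ as columns.

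The distribution $P$ of the data enters through $P_{d|z}(\cdot)=\text{Prob}\{Y\in\cdot\,,D=d\mid Z=z\}$. Define
\begin{align*}
n=P_{0|1}~,\qquad a=P_{1|0}~,\qquad c_0=P_{0|0}-P_{0|1}~,\qquad c_1=P_{1|1}-P_{1|0}~.
\end{align*}
Then $|c_0|=|c_1|$ and $|n|+|a|+|c_0|=1$ whenever
\begin{align}\label{eq:valid}
c_0\geq0\quad\text{and}\quad c_1\geq0~.
\end{align}
This is the condition for the model to be consistent with the data \citep{BP,Kit15}, and I maintain it throughout.

Under \eqref{eq:mon}, a distribution of $(Y_0,Y_1,D_0,D_1)$ amounts to three measures $\nu_N,\nu_A,\nu_C$ on $\mathcal Y^2$, which describe never-takers, always-takers and compliers. As in \cite{IR}, it generates $P$ through \eqref{eq:model} and \eqref{eq:exog} exactly when
\begin{align}\label{eq:triple}
\nu_N\text{ has row margin }n,\quad \nu_A\text{ has column margin }a,\quad \nu_C\text{ has margins }c_0\text{ and }c_1~.
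\end{align}
The identified set for the distribution of $(Y_0,Y_1)$, and the sharp upper bound on $E[f(Y_0,Y_1)]$, are therefore
\[
\Theta_{EM}=\{\nu_N+\nu_A+\nu_C:\ \eqref{eq:triple}\text{ holds}\}\qquad\text{and}\qquad U(f)=\sup_{\nu\in\Theta_{EM}}\nu[f]~.
\]
For an integer $L\geq2$, let
\[
\Theta_L=\{\mu\text{ a distribution on }\mathcal Y^2:\ \mu[f]\leq U(f)\text{ for every $f$ with at most $L$ values}\}~.
\]
Both the values of $f$ and its level sets are unrestricted. Lower bounds are included, since $f$ may be replaced by $-f$. We have $\Theta_2\supseteq\Theta_3\supseteq\dots\supseteq\Theta_{EM}$, and $\Theta_2$ is the smallest set containing $\Theta_{EM}$ that can be written as $\{\mu:\mu(\mathcal A)\leq v(\mathcal A)\text{ for all }\mathcal A\}$ for some set function $v$.

I measure the loss from using $\Theta_L$ by
\[
\Delta_L=\sup_{\mu\in\Theta_L}\ \inf_{\nu\in\Theta_{EM}}\ \sup_{\mathcal A}|\mu(\mathcal A)-\nu(\mathcal A)|~.
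\]
By Lemma \ref{lem:dist} in the appendix, $\Delta_L=0$ if and only if $\Theta_L=\Theta_{EM}$. The same lemma shows that $\Delta_L$ is the supremum, over parameters $E[g(Y_0,Y_1)]$ with $0\leq g\leq1$, of the amount by which the upper bound computed from $\Theta_L$ exceeds the sharp one.

A small example shows that bounds on events can miss all of the improvement that monotonicity brings to a bound.

\begin{example}\label{ex:six}
Let $\mathcal Y=\{0,1,2\}$, and consider a population of six equally likely units. Three are compliers, with $(Y_0,Y_1)$ equal to $(0,0)$, $(1,2)$ and $(2,1)$. The others are an always-taker with $(0,1)$, a never-taker with $(1,0)$ and a defier with $(2,2)$. The resulting data satisfy \eqref{eq:valid}, with
\[
n=a=\tfrac16(0,1,1)\quad\text{and}\quad c_0=c_1=\tfrac16(1,1,0)~.
\]
Lemma \ref{lem:six} shows that the distribution of $(Y_0,Y_1)$ in this population lies in $\Theta_2$. Thus none of the $512$ events has a probability that contradicts monotonicity.

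Now consider the parameter $\mu(0,0)-\mu(1,1)$. In this population it equals $1/6$. This is its largest possible value under exogeneity alone, because $\mu(0,0)\leq\text{Prob}\{Y=0\mid Z=0\}=1/6$. Under monotonicity, however, only compliers can be at $(0,0)$, and their margins force them to have equal mass at $(0,0)$ and $(1,1)$. The parameter is then at most $0$.
\end{example}

The main result shows that such failures are the rule for continuous outcomes, and that passing from events to functions with $L$ values only reduces them at the rate $1/L$. Define
\begin{align*}
\omega=\min\{\,|n\wedge c_0|\,,\ |a\wedge c_1|\,\}~.
\end{align*}
When the measures have densities, each of the two terms is the area under the smaller density. The proof is in Appendix \ref{app:main}.

\begin{proposition}\label{prop:main}
Suppose that $P$ satisfies \eqref{eq:valid}, and let $L\geq2$.
\begin{enumerate}[(i)]
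\item It always holds that $\Delta_L\leq\omega/(L-1)$.
\item If $c_0$ and $c_1$ have no atoms, then $\Delta_L\geq\omega/(98L)$, and moreover $\Delta_2\geq\omega/8$.
\end{enumerate}
\end{proposition}

The constants do not depend on $P$ or $\mathcal Y$. For a continuous outcome, the data therefore affect the order of the loss only through $\omega$. Since $\nu\wedge\nu'=0$ exactly when $\nu$ and $\nu'$ are mutually singular, we obtain a necessary and sufficient condition on the data.

\begin{corollary}\label{cor:main}
Suppose that $P$ satisfies \eqref{eq:valid} and that $c_0$ and $c_1$ have no atoms. Then the following are equivalent:
\begin{enumerate}[(i)]
\item $\Theta_2=\Theta_{EM}$;
\item $\Theta_L=\Theta_{EM}$ for some finite $L$;
\item $n$ and $c_0$ are mutually singular, or $a$ and $c_1$ are mutually singular.
\end{enumerate}
\end{corollary}

Condition (iii) holds when noncompliance is one-sided, and when there are no compliers. If all three types are present, it requires that in one of the two treatment states the outcome reveal without error who is a complier. It fails, for instance, whenever $n$, $a$, $c_0$ and $c_1$ have positive densities on a common interval.

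I next turn to finite outcomes. The following result locates the point at which the binary description stops working. Its proof is in Appendix \ref{app:finite}.

\begin{proposition}\label{prop:finite}
Suppose that $P$ satisfies \eqref{eq:valid} and that $\mathcal Y$ has $M$ elements, with $2\leq M<\infty$.
\begin{enumerate}[(i)]
\item If $M=3$, then $\Theta_{EM}$ consists of those $\mu\in\Theta_2$ that satisfy the 36 inequalities
\begin{align}\label{eq:36}
\mu(i,j)-\mu(k,l)\ \leq\ n(i)+a(j)+|c_0|-c_0(k)-c_1(l)\qquad\text{for }i\neq k,\ j\neq l~.
\end{align}
\item Suppose that $n$, $a$, $c_0$ and $c_1$ each give positive mass to every point of $\mathcal Y$. Then $\Theta_2=\Theta_{EM}$ if and only if either $M=2$, or $M=3$ and $c_0$ and $c_1$ are both uniform.
\end{enumerate}
\end{proposition}

Let $L^*(M)$ be the smallest $L\geq 2$ such that $\Theta_L=\Theta_{EM}$ for every $P$ that satisfies \eqref{eq:valid} and has an outcome with $M$ values. \cite{Kamat} gives $L^*(2)=2$, and Example \ref{ex:six} and Proposition \ref{prop:finite} give $L^*(3)=3$. The last result, proved in Appendix \ref{app:levels}, shows that the growth is quadratic and that the trivial bound $M^2$ is asymptotically exact.

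\begin{proposition}\label{prop:levels}
For $M\geq100$,
\[
\big(\lfloor\sqrt M\rfloor-8\big)^4\ \leq\ L^*(M)\ \leq\ M^2~.
\]
In particular, $L^*(M)/M^2\to1$ as $M\to\infty$.
\end{proposition}

Thus, for some distributions of the data, every description of $\Theta_{EM}$ by linear inequalities in $\mu$ contains an inequality with nearly as many distinct coefficients as there are cells.

\begin{remark}\label{rem:exog}
Let $\Theta_E$ be the identified set without \eqref{eq:mon}. A distribution $\mu$ lies in $\Theta_E$ if and only if, for each $z$, it is the sum of a measure with row margin $P_{0|z}$ and a measure with column margin $P_{1|z}$. For sufficiency, draw $D_0$ and $D_1$ independently given $(Y_0,Y_1)$. Each of these two conditions has the form \eqref{eq:triple} with no compliers, and hence with $\omega=0$. Proposition \ref{prop:main}(i) thus recovers the known fact that events describe $\Theta_E$ \citep{BMM,SGCR}. It follows that $\Theta_{EM}\subseteq\Theta_2\subseteq\Theta_E$, so $\Theta_2\setminus\Theta_{EM}$ is the part of the identifying content of monotonicity that events miss. When it is nonempty, $\Theta_{EM}$ is not the core of any capacity on $\mathcal Y^2$, and inequalities of the type in \cite{Art} for $(Y_0,Y_1)$ cannot characterize it. This does not affect methods that keep $(D_0,D_1)$ among the unknowns, such as linear programming over \eqref{eq:triple}.
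\end{remark}

\begin{remark}
Other work on richer outcomes concerns given parameters or the distribution of the data. \cite{BSV} compute how much monotonicity can shorten the identified interval for a given parameter, and show that it has identifying power for $\text{Prob}\{Y_1>Y_0\}-\text{Prob}\{Y_1<Y_0\}$ when $M\geq3$. \cite{OR} bounds functionals of the compliers' joint distribution by optimal transport. \cite{KP} show that inequalities with zero--one coefficients give the sharp testable implications of support restrictions when the instrument is binary. The results above show that the identified set for $(Y_0,Y_1)$ is harder to describe than the set of data distributions that the model allows. That a general convex set of distributions need not be determined by its bounds on events is familiar from \cite{Walley}.
\end{remark}

\begin{remark}
Once $\mu$ is given, \eqref{eq:triple} fixes all two-way margins of a $3\times M\times M$ table. Membership in $\Theta_{EM}$ is thus a planar three-index transportation problem. Simple necessary conditions for that problem are known to be insufficient \citep{Vlach}, and \cite{DO} show that tables with three layers can encode any linear program. \cite{EFRS} enumerate by computer the facets for small tables, including $3\times3\times3$. Proposition \ref{prop:finite}(i) should be regarded as a translation of that case, with a proof by hand. To my knowledge, Propositions \ref{prop:main}, \ref{prop:finite}(ii) and \ref{prop:levels} have no counterpart in that literature.
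\end{remark}

\begin{remark}\label{rem:proofs}
The upper bound in Proposition \ref{prop:main} rounds dual variables at a common random threshold, a device familiar from cut problems \citep[e.g.,][]{CKR}. The lower bound constructs data for which every nearly binding inequality yields an approximate solution of $F_1(i)+F_2(j)=F_3(i+j)$. An averaging argument, in the spirit of the linearity test of \cite{BLR}, shows that such a solution is nearly linear. A linear function cannot be approximated with $L$ values to better than order $1/L$. Lyapunov's convexity theorem then places the construction inside any $P$ with a continuous outcome. I do not claim that the constants are optimal, and I do not treat instruments with more than two values.
\end{remark}

\appendix
\numberwithin{equation}{section}

\section{Auxiliary Results}

It is convenient to allow any quadruple $m=(n,a,c_0,c_1)$ of finite measures with $|c_0|=|c_1|$, and to let rows and columns range over different sets $X_0$ and $X_1$. The objects $\Theta_{EM}(m)$, $U_m$, $\Theta_L(m)$ and $\Delta_L(m)$ are defined as before, with $\mu$ ranging over measures of mass $|n|+|a|+|c_0|$. Every quadruple on $\mathcal Y$ for which this mass is one arises from some $P$ satisfying \eqref{eq:valid}. Clearly $\Delta_L(tm)=t\Delta_L(m)$ for $t>0$. Adding triples shows that $U_{m+m'}\geq U_m+U_{m'}$, and hence
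\begin{align}\label{eq:add}
\Theta_L(m)+\Theta_L(m')\subseteq\Theta_L(m+m')~.
\end{align}

For functions $r,\phi$ of the row and $s,\psi$ of the column, let
\[
V_m(r,s,\phi,\psi)=n[r]+a[s]+c_0[\phi]+c_1[\psi]~.
\]
By \eqref{eq:triple},
\begin{align}\label{eq:weak}
f(x,y)\leq\min\{r(x),s(y),\phi(x)+\psi(y)\}\ \text{ for all }x,y\quad\Longrightarrow\quad U_m(f)\leq V_m(r,s,\phi,\psi)~.
\end{align}
When $X_0$ and $X_1$ are finite, equality is attained by taking $r$ and $s$ to be the row and column maxima of $f$, and $(\phi,\psi)$ to solve the dual of the compliers' transportation problem. I call such a choice an \emph{optimal dual} for $f$. Below, $\delta$ denotes a point mass, $ij$ abbreviates the cell $(i,j)$, and $1_{ij}$ is its indicator.

\begin{lemma}\label{lem:dist}
For every measure $\mu$ of mass $|n|+|a|+|c_0|$,
\[
\min_{\nu\in\Theta_{EM}}\sup_{\mathcal A}|\mu(\mathcal A)-\nu(\mathcal A)|
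=\sup_{0\leq g\leq1}\big\{\mu[g]-U(g)\big\}
=\sup_{0\leq r,s,\phi,\psi\leq1}\big\{\mu[\min\{r,s,\phi+\psi\}]-V(r,s,\phi,\psi)\big\}~.
\]
\end{lemma}

\begin{proof}
Call the last supremum $\eta$. By \eqref{eq:weak}, the middle term is at least $\eta$. The distance from $\mu$ to any $\nu\in\Theta_{EM}$ is at least the middle term. It remains to find $\nu\in\Theta_{EM}$ within distance $\eta$ of $\mu$.

Let $\mathcal K$ be the set of $h=(h_N,h_A,h_C)\in L^2(\mu)^3$ with nonnegative entries whose sum is at most one. This set is convex and weakly compact. For $h\in\mathcal K$ and bounded nonnegative $r,s,\phi,\psi$, put
\[
\Lambda=\mu\big[h_N(1-r)+h_A(1-s)+h_C(1-\phi-\psi)\big]+V(r,s,\phi,\psi)~.
\]
This is affine and weakly continuous in $h$, and affine in $(r,s,\phi,\psi)$. Under these conditions, the minimax theorem of \cite{Fan} gives $\max_h\inf\Lambda=\inf\max_h\Lambda$.

Now $\max_h\Lambda=|\mu|-\mu[\min\{1,r,s,\phi+\psi\}]+V$. Truncating the four functions at one leaves the minimum unchanged and does not increase $V$. So the common value is $|\mu|-\eta$. On the other hand, $\inf\Lambda=\mu[h_N+h_A+h_C]$ if the relevant margins of $h_N\mu$, $h_A\mu$ and $h_C\mu$ are dominated by those in \eqref{eq:triple}, and $\inf\Lambda=-\infty$ otherwise.

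Hence there are three measures with dominated margins whose sum is below $\mu$ and has mass $|\mu|-\eta$. Complete them to a triple satisfying \eqref{eq:triple} by adding product measures. This is possible for compliers because the two missing margins have equal mass. The sum $\nu$ of the completed triple has $|\mu\wedge\nu|\geq|\mu|-\eta$, as required.
\end{proof}

The next lemma transfers a finite example to a given distribution of the data.

\begin{lemma}\label{lem:embed}
Let $m$ be a quadruple on $\mathcal Y$, and let $\bar m=(\bar n,\bar a,\bar c_0,\bar c_1)$ be a quadruple on finite sets $X_0,X_1$, with $\bar c_0$ and $\bar c_1$ strictly positive.
\begin{enumerate}[(i)]
\item For $d=0,1$, let $T_d:\mathcal Y\to X_d$ be measurable, and for each $p\in X_d$ let $\kappa_d^p$ be a distribution on $T_d^{-1}(p)$. Let $m'$ be obtained from $\bar m$ by spreading the mass at each $p\in X_d$ according to $\kappa_d^p$. Suppose that $m'\leq m$ in each component, and that the image of $(c_0,c_1)$ under $(T_0,T_1)$ is a multiple of $(\bar c_0,\bar c_1)$. Then $\Delta_L(m)\geq\Delta_L(\bar m)$.
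\item If $c_0$ and $c_1$ have no atoms, $\bar n\leq\bar c_0$ and $\bar a\leq\bar c_1$, then $\Delta_L(m)\geq\omega\,\Delta_L(\bar m)/|\bar c_0|$, where $\omega$ is computed from $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $\bar\mu\in\Theta_L(\bar m)$, and let $\mu'=\sum_{p,q}\bar\mu(p,q)\,\kappa_0^p\otimes\kappa_1^q$. I first show that $\mu'\in\Theta_L(m')$. Let $f$ have at most $L$ values. Draw $\xi_p\sim\kappa_0^p$ and $\zeta_q\sim\kappa_1^q$, all independently, and set $\bar f(p,q)=f(\xi_p,\zeta_q)$. Since $\bar f$ has at most $L$ values,
\[
\mu'[f]=E\,\bar\mu[\bar f]\leq E\,U_{\bar m}(\bar f)~.
\]
The triples that satisfy \eqref{eq:triple} for $\bar m$ form a polytope. Let $(\bar\nu_N,\bar\nu_A,\bar\nu_C)$ be its first vertex, in a fixed order, that attains $U_{\bar m}(\bar f)$. The constrained margins of this random triple are not random. Therefore the measures $E\sum_{p,q}\bar\nu_t(p,q)\delta_{(\xi_p,\zeta_q)}$, for $t=N,A,C$, satisfy \eqref{eq:triple} for $m'$. This gives $E\,U_{\bar m}(\bar f)\leq U_{m'}(f)$, and so $\mu'\in\Theta_L(m')$.

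Now take $\bar g:X_0\times X_1\to[0,1]$, and let $g(x,y)=\bar g(T_0x,T_1y)$ and $m''=m-m'$. For any quadruple on $\mathcal Y$, the bound $U(g)$ is attained and equals the bound on $\bar g$ for the image quadruple. Indeed, a triple on $\mathcal Y^2$ can be pushed forward. Conversely, a triple on $X_0\times X_1$ can be spread out using the conditional distributions of $n,a,c_0,c_1$ given $T_d$, with $\kappa_d^p$ for the unconstrained coordinates.

The bound on $\bar g$ is the sum of a linear function of the first two components of the quadruple and a positively homogeneous function of the last two. The complier margins of $m$, $m'$ and $m''$ have proportional images, so $U_m(g)=U_{\bar m}(\bar g)+U_{m''}(g)$. Choose $\mu''\in\Theta_{EM}(m'')$ with $\mu''[g]=U_{m''}(g)$. Then $\mu'+\mu''\in\Theta_L(m)$ by \eqref{eq:add}, and
\[
(\mu'+\mu'')[g]-U_m(g)=\bar\mu[\bar g]-U_{\bar m}(\bar g)~.
\]
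Take the supremum over $\bar\mu$ and $\bar g$, and apply Lemma \ref{lem:dist}.

(ii) Assume that $\omega>0$, and rescale $\bar m$ so that $|\bar c_0|=\omega$. Choose measures $\lambda_0\leq n\wedge c_0$ and $\lambda_1\leq a\wedge c_1$ of mass $\omega$. They have no atoms. I use the following form of Lyapunov's theorem \citep{DS}: given finitely many finite atomless measures and a probability vector, there is a measurable partition that divides each of the measures in those proportions. Apply it to $\lambda_d$ and $c_d$, with proportions $\bar c_d/\omega$, to define $T_d$. Let $\kappa_d^p$ be the normalized restriction of $\lambda_d$ to $T_d^{-1}(p)$. Then $c_d'=\lambda_d\leq c_d$, $n'\leq\lambda_0\leq n$ and $a'\leq\lambda_1\leq a$. So part (i) applies.
\end{proof}

Let $m^\circ$ be the quadruple of Example \ref{ex:six} multiplied by six, and let $\mu^\circ$ put unit mass on each of the cells $00,01,10,12,21,22$. Let $\mathcal T=\{00,01,10,11,12,21\}$.

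\begin{lemma}\label{lem:six}
We have $\mu^\circ\in\Theta_2(m^\circ)$. Moreover, if $t>0$ and $\nu$ is a measure on $\mathcal T$ with margins $\nu_0$ and $\nu_1$, then $\bar m=tm^\circ+(0,0,\nu_0,\nu_1)$ satisfies $\Delta_2(\bar m)\geq t/2$.
\end{lemma}

\begin{proof}
Consider the path of cells $10,12,22,21,01$. Its four consecutive pairs lie in row 1, column 2, row 2 and column 1. Under $m^\circ$, each of these two rows has one unit of never-takers, and each of these two columns has one unit of always-takers. Fix any cell of the path, and place each unit at the member of its pair that is farther from this cell. The four units then cover the other four cells of the path. The two units of compliers can be placed at $\{00,11\}$ or at $\{01,10\}$. Hence, for any $f$,
\[
U_{m^\circ}(f)-\mu^\circ[f]\ \geq\ \max\{f_{00}+f_{11},\,f_{01}+f_{10}\}-f_{00}-\min_{\text{path}}f~.
\]
Let $f$ be an indicator. If its minimum on the path is $0$, the right side is at least $f_{11}\geq0$. If that minimum is $1$, the right side is at least $1-f_{00}\geq0$. So $\mu^\circ\in\Theta_2(m^\circ)$.

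By \eqref{eq:add}, $t\mu^\circ+\nu\in\Theta_2(\bar m)$. The function $g=1_{00}-1_{11}$ satisfies
\begin{align}\label{eq:major}
g\leq\min\{1_{x=0},\ 1_{y=0},\ 1-1_{x=1}-1_{y=1}\}~,
\end{align}
and it equals the third term on $\mathcal T$. So \eqref{eq:weak} gives $U_{\bar m}(g)\leq\nu[g]$, whereas $(t\mu^\circ+\nu)[g]=t+\nu[g]$. Apply Lemma \ref{lem:dist} to $(g+1)/2$.
\end{proof}

The two remaining constructions label rows and columns by points $p=(p_1,p_2)$ and $q=(q_1,q_2)$ of $\mathbf Z^2$. Both use the functions
\begin{align}\label{eq:planar}
r(p)=p_1+p_2,\quad s(q)=q_1+q_2,\quad\phi(p)=p_2,\quad\psi(q)=q_1,\quad g^*=\min\{r,s,\phi+\psi\}~.
\end{align}
Call a cell $(p,q)$ $N$-tight, $A$-tight or $C$-tight if $g^*$ equals $r$, $s$ or $\phi+\psi$ there, respectively. Direct comparison of the three terms gives
\begin{align}\label{eq:ties}
\begin{array}{lcl}
q_1\leq p_1\text{ and }q_2\geq p_2&\Longrightarrow&C\text{-tight},\\
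q_1=p_1\text{ and }q_2\geq p_2&\Longrightarrow&N\text{- and }C\text{-tight (an $NC$ tie)},\\
q_2=p_2\text{ and }q_1\leq p_1&\Longrightarrow&A\text{- and }C\text{-tight (an $AC$ tie)},\\
q_1+q_2=p_1+p_2\text{ and }q_1\geq p_1&\Longrightarrow&N\text{- and }A\text{-tight (an $NA$ tie)}.
\end{array}
\end{align}

\section{Proof of Proposition \ref{prop:main}}\label{app:main}

\textbf{Part 1: the upper bound.} Let $\mu\in\Theta_L$ and $\ell=L-1$. Let $r,s,\phi,\psi$ be any functions with values in $[0,\ell]$, and let $g=\min\{r,s,\phi+\psi\}$. By Lemma \ref{lem:dist} and the symmetry between rows and columns, it suffices to show that
\begin{align}\label{eq:goal}
\mu[g]\leq V(r,s,\phi,\psi)+|a\wedge c_1|~.
\end{align}
Replacing $\phi$ by $\min\{\phi,r\}$ leaves $g$ unchanged and does not increase $V$, so assume that $\phi\leq r$. By the Hahn decomposition, there is a set $B$ of columns with $a(B)+c_1(B^c)=|a\wedge c_1|$.

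Let $\theta$ be uniform on $[0,1)$, and write $\rd t=\lfloor t+\theta\rfloor$. This is nondecreasing in $t$, and $E\rd t=t$. Since $t+\theta-1<\rd t\leq t+\theta$,
\begin{align}\label{eq:carry}
t_1+t_2=t_3+t_4\quad\Longrightarrow\quad\rd{t_1}+\rd{t_2}\leq\rd{t_3}+\rd{t_4}+1~.
\end{align}
Define
\[
r'=\rd r,\qquad s'=\rd s+1_B,\qquad\phi'=\rd r-\rd{r-\phi},\qquad\psi'=\rd\psi+1_{B^c}~,
\]
and let $g'=\min\{r',s',\phi'+\psi'\}$. The four functions take nonnegative integer values, and $r'\leq\ell$. So $g'$ has at most $L$ values, and $\mu[g']\leq V(r',s',\phi',\psi')$ for every $\theta$. The expectation of this last bound is the right side of \eqref{eq:goal}. It remains to check that $Eg'\geq g$ at every cell $(x,y)$.

Suppose that $y\notin B$. Then $\rd g\leq r'$ and $\rd g\leq s'$. By \eqref{eq:carry},
\[
\rd g\leq\rd{\phi+\psi}\leq\rd r-\rd{r-\phi}+\rd\psi+1=\phi'+\psi'~.
\]
So $g'\geq\rd g$, which has expectation $g$.

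Suppose that $y\in B$, and let $G=\phi'+\rd{g-\phi}$. From $g\leq r$ we get $G\leq r'$, and from $g\leq\phi+\psi$ we get $G\leq\phi'+\psi'$. By \eqref{eq:carry},
\[
G=\rd r+\rd{g-\phi}-\rd{r-\phi}\leq\rd g+1\leq s'~.
\]
So $g'\geq G$, which again has expectation $g$. This proves (i).

\medskip
\textbf{Part 2: the lower bound for events.} Apply Lemma \ref{lem:six} with $t=1$ and $\nu=\delta_{12}+\delta_{21}$. Then $\bar n=\bar a=(0,1,1)$, $\bar c_0=\bar c_1=(1,2,1)$ and $\Delta_2(\bar m)\geq1/2$. Lemma \ref{lem:embed}(ii) gives $\Delta_2\geq\omega/8$.

\medskip
\textbf{Part 3: a finite example for general $L$.} Put $K=2L$ and $\varepsilon=1/(16L)$. Let $I$ and $J$ be independent and uniform on $\{0,\dots,K-1\}$, and let
\[
(I',J')=\begin{cases}(I+J,\,0)&\text{if }I+J<K~,\\(I+J-K,\,K)&\text{otherwise}~.\end{cases}
\]
Let $\pi$ be the average of the distributions of $(I,J)$ and $(I',J')$. For a row $p$ drawn from $\pi$, let $\tau_1$, $\tau_2$ and $\tau_3$ be the distributions of the cells
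\[
\big(p,(p_1,K)\big)~,\qquad\big(p,(0,p_2)\big)~,\qquad\big(p,(p_1+p_2,0)\big)~.
\]
By \eqref{eq:ties}, these cells are $NC$, $AC$ and $NA$ ties, respectively. Let $\sigma_1,\sigma_2,\sigma_3$ be the column margins of $\tau_1,\tau_2,\tau_3$. Add one further row $p^*=(2K,0)$, and set
\[
\nu_N=\tau_1+\tau_3,\qquad\nu_A=\tau_2+\tau_3,\qquad\nu_C=\tau_1+\tau_2+\delta_{p^*}\otimes(\sigma_3+2\varepsilon\delta_{(0,0)})~.
\]
Each $\nu_t$ is supported on $t$-tight cells. Let $\bar\mu=\nu_N+\nu_A+\nu_C$.

The data $\bar m$ are a perturbation of the margins of this triple. With $w=\delta_{(0,0)}-\delta_{(0,K)}$, let
\begin{align*}
\bar n&=2\pi~,&\bar a&=\sigma_2+\sigma_3+\varepsilon w~,\\
\bar c_0&=2\pi+(1+2\varepsilon)\delta_{p^*}~,&\bar c_1&=\sigma_1+\sigma_2+\sigma_3+2\varepsilon\delta_{(0,0)}-\varepsilon w~.
\end{align*}
The measure $\bar a$ is nonnegative because $\sigma_2$ gives mass $(K-1)/(4K)\geq\varepsilon$ to $(0,K)$. Also $\bar n\leq\bar c_0$, $\bar a\leq\bar c_1$, and $|\bar c_0|=|\bar c_1|=3+2\varepsilon\leq49/16$. Take $X_0$ and $X_1$ to be the supports of $\bar c_0$ and $\bar c_1$. They contain every row and column used above.

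For any functions $f,R,S,\Phi,\Psi$, these definitions give
\begin{align}\label{eq:slack}
V_{\bar m}(R,S,\Phi,\Psi)-\bar\mu[f]=\nu_N[R-f]+\nu_A[S-f]+\nu_C[\Phi+\Psi-f]+\varepsilon\,w[S-\Psi]~.
\end{align}
For the functions in \eqref{eq:planar}, the first three terms vanish and the last equals $-\varepsilon K$. Since $0\leq g^*\leq2K$ on $X_0\times X_1$, Lemma \ref{lem:dist} shows that $\bar\mu$ is at distance at least $\varepsilon/2$ from $\Theta_{EM}(\bar m)$. Part 4 shows that $\bar\mu\in\Theta_L(\bar m)$. Lemma \ref{lem:embed}(ii) then gives
\[
\Delta_L\geq\omega\cdot\frac{16}{49}\cdot\frac1{32L}=\frac{\omega}{98L}~.
\]

\medskip
\textbf{Part 4: $\bar\mu$ satisfies every inequality with $L$ values.} Let $f$ have at most $L$ values, and let $(R,S,\Phi,\Psi)$ be an optimal dual for $f$. The row maximum $R$ also has at most $L$ values. Define
\[
F_1(i)=\Psi(i,K),\qquad F_2(j)=S(0,j)-\Psi(0,j),\qquad F_3(k)=S(k,0),\qquad b=F_2(K)-F_2(0)~.
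\]
The last term of \eqref{eq:slack} is $-\varepsilon b$. The other three integrands are nonnegative, and the sum of two nonnegative numbers is at least the absolute value of their difference. So the first three terms add up to at least
\[
\tau_1\big[|R-\Phi-\Psi|\big]+\tau_2\big[|S-\Phi-\Psi|\big]+\tau_3\big[|R-S|\big]~.
\]
By the triangle inequality, this is at least
\[
\rho=\sum_p\pi(p)\Big(|R(p)-F_1(p_1)-F_2(p_2)|+|R(p)-F_3(p_1+p_2)|\Big)~.
\]
Thus $U_{\bar m}(f)-\bar\mu[f]\geq\rho-\varepsilon b$, and it suffices to prove that $\rho\geq|b|/(16L)$.

Since $I+J=I'+J'$, the definitions of $\pi$ and $\rho$ give
\[
E\,\big|F_1(I)+F_2(J)-F_1(I')-F_2(J')\big|\leq2\rho~.
\]
Given $I$, each of $J$ and $I'$ is uniform on $\{0,\dots,K-1\}$, and $J'=K$ with probability $I/K$. The conditional expectation of the expression inside the absolute value is therefore $F_1(I)-bI/K-\gamma$, for a constant $\gamma$. Jensen's inequality gives $E|F_1(I)-bI/K-\gamma|\leq2\rho$. We also have $E|R(I,J)-F_1(I)-F_2(J)|\leq2\rho$. Hence
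\begin{align}\label{eq:linear}
E\,\big|R(I,J)-F_2(J)-\gamma-bI/K\big|\leq4\rho~.
\end{align}

Fix $j$, and divide $\{0,\dots,K-1\}$ into at most $L$ classes on which $R(\cdot,j)$ is constant. In a class with $k$ members, the largest and smallest differ by at least $k-1$. The absolute values in \eqref{eq:linear} therefore add up to at least $(k-1)|b|/K$ over that class. Their average over all $K$ indices is then at least $(K-L)|b|/K^2=|b|/(4L)$. This holds for every $j$, so \eqref{eq:linear} gives $\rho\geq|b|/(16L)$. This proves (ii).\qed

\section{Proof of Proposition \ref{prop:finite}}\label{app:finite}

\textbf{Part 1: three transportation problems.} Let $\mathcal Y=\{0,1,2\}$, and consider tables with row margin $\alpha$ and column margin $\beta$. The largest integrals of $1_{00}$, $-1_{11}$ and $1_{00}-1_{11}$ over these tables are, respectively,
\begin{align}\label{eq:frechet}
\min\{\alpha_0,\beta_0\},\qquad\min\{0,\,|\alpha|-\alpha_1-\beta_1\},\qquad\min\{\alpha_0,\,\beta_0,\,|\alpha|-\alpha_1-\beta_1\}~.
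\end{align}
The first two are the Fr\'echet bounds. The third is an upper bound by \eqref{eq:major}. It is attained by putting mass $\min\{\alpha_0,\beta_0\}$ at $00$ and then using the Fr\'echet lower bound at $11$ for the remaining mass. After relabeling, it follows that for $i\neq k$ and $j\neq l$,
\begin{align*}
U(1_{ij})&=n(i)+a(j)+\min\{c_0(i),c_1(j)\}~,\\
U(1_{ij}-1_{kl})&=n(i)+a(j)+\min\{c_0(i),\,c_1(j),\,|c_0|-c_0(k)-c_1(l)\}~.
\end{align*}
So \eqref{eq:36} holds on $\Theta_{EM}$. Conversely, fix $\mu\in\Theta_2$ satisfying \eqref{eq:36}. The two formulas show that $\mu[g]\leq U(g)$ for each $g=1_{ij}-1_{kl}$ with $i\neq k$ and $j\neq l$. Parts 2 and 3 deduce that $\mu\in\Theta_{EM}$.

\medskip
\textbf{Part 2: reduction to these three problems.} Let $\mu_0$ and $\mu_1$ be the margins of $\mu$. The bounds on single rows and single columns give $\mu_0\geq n+c_0$ and $\mu_1\geq a+c_1$. Let $\Pi_N$, $\Pi_A$ and $\Pi_C$ be the sets of tables with margins
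\[
(n,\ \mu_1-a-c_1),\qquad(\mu_0-n-c_0,\ a),\qquad(c_0,\ c_1)~.
\]
Their sum is a compact convex subset of $\Theta_{EM}$. It therefore suffices to show, for all $f$, that
\[
H(f)=\sum_{t=N,A,C}\ \max_{\nu\in\Pi_t}\nu[f]-\mu[f]\ \geq\ 0~.
\]

Adding a separable function $\phi(x)+\psi(y)$ to $f$ does not change $H$. Give each permutation $\sigma$ of $\{0,1,2\}$ the weight $W(\sigma)=\sum_xf(x,\sigma(x))$. The weights satisfy one balance relation: the even and the odd permutations have the same total. The nine differences between an even and an odd weight are, up to sign, the nine $2\times2$ cross-differences of $f$. So the four-dimensional space of functions modulo separable functions can be identified with the space of balanced weights modulo constants.

Cover this space by the full-dimensional closed cones obtained by fixing the signs of the nine differences and a permutation $\sigma^*$ of largest weight. These cones are pointed. A table is optimal for $f$ if and only if $f$ cannot be increased by permuting the columns of two or three of its support cells that lie in distinct rows and columns. This criterion involves only the nine signs and the permutations of largest weight. A table that is optimal at an interior point of a cone is therefore optimal on the whole cone. So $H$ is linear on each cone, and we need only check extreme rays.

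On an extreme ray, join two permutations if a defining inequality between them holds with equality. The balanced weights that are constant on the components of this graph form a one-dimensional space modulo constants. So there are at most three components, and $W$ takes two or three values.

If $W$ takes two values, balance forces each level set to have equally many even and odd members. One level set then consists of one even and one odd permutation. These share exactly one cell, which lies in no other permutation. So $f$ is equivalent to a nonzero multiple of the indicator of that cell.

If $W$ takes three values $v_1>v_2>v_3$, then the components are the level sets. Let $d_1,d_2,d_3$ be their excesses of even over odd members. These sum to zero, and they are not all zero because the space above is one-dimensional. Balance reads $d_1(v_1-v_2)=d_3(v_2-v_3)$. So $d_1$ and $d_3$ are nonzero and have the same sign, and $|d_2|\geq2$. The middle component does not contain $\sigma^*$, so its edges join permutations of opposite parity. It must then have three members of one parity and one of the other. The top and bottom components are thus single permutations $\sigma$ and $\sigma'$ of equal parity, and the three values are equally spaced. Take any permutation $\sigma''$ of the other parity. Then $f$ is equivalent to a positive multiple of $1_{\sigma\cap\sigma''}-1_{\sigma'\cap\sigma''}$, and these two cells lie in distinct rows and columns.

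After relabeling rows and columns, it remains to treat $f\in\{1_{00},\,-1_{11},\,1_{00}-1_{11}\}$.

\medskip
\textbf{Part 3: conclusion of (i).} For each such $f$ and each type $t$, \eqref{eq:frechet} shows that $\max_{\nu\in\Pi_t}\nu[f]$ is the integral, against any table in $\Pi_t$, of a separable majorant $\phi_t(x)+\psi_t(y)$ of $f$. For the three choices of $f$, this majorant is taken from
\[
\{1_{x=0},\,1_{y=0}\},\qquad\{0,\ 1-1_{x=1}-1_{y=1}\},\qquad\{1_{x=0},\,1_{y=0},\ 1-1_{x=1}-1_{y=1}\}~,
\]
respectively. Put $g=f-\phi_A(x)-\psi_N(y)$. Substituting the margins of the $\Pi_t$, and then using \eqref{eq:weak}, gives
\[
H(f)=V(\phi_N-\phi_A,\ \psi_A-\psi_N,\ \phi_C-\phi_A,\ \psi_C-\psi_N)-\mu[g]\ \geq\ U(g)-\mu[g]~.
\]
Up to constants, $\phi_A\in\{0,1_{x=0},-1_{x=1}\}$ and $\psi_N\in\{0,1_{y=0},-1_{y=1}\}$. Only the first two options occur for $f=1_{00}$, and only the first and third for $f=-1_{11}$. In both of these cases $g$ has two values. For $f=1_{00}-1_{11}$, six of the nine combinations give a function with two values. The other three give, up to constants, $1_{00}-1_{11}$, $1_{21}-1_{02}$ and $1_{12}-1_{20}$. In every case $\mu[g]\leq U(g)$, so $H(f)\geq0$. This proves (i).

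\medskip
\textbf{Part 4: proof of (ii).} For $M=2$, the equality $\Theta_2=\Theta_{EM}$ is contained in \citet[Proposition 2.1]{Kamat}. If $M=3$ and $c_0$ and $c_1$ are uniform, the right side of \eqref{eq:36} equals $U(1_{ij})$. So \eqref{eq:36} holds on $\Theta_2$, and (i) gives $\Theta_2=\Theta_{EM}$.

In every other case, there are surjections $T_0,T_1:\mathcal Y\to\{0,1,2\}$ under which the images $\alpha$ of $c_0$ and $\beta$ of $c_1$ are not both uniform. For $M\geq4$, let the point of smallest $c_0$-mass form a class by itself. Label the classes so that $\alpha_1\geq\alpha_0\geq\alpha_2$ and $\beta_1\geq\beta_0\geq\beta_2$. Then $\alpha_1\geq|\alpha|/3\geq\beta_2$, and equality cannot hold twice. So $\alpha_1>\beta_2$, and likewise $\beta_1>\alpha_2$.

Put mass $\alpha_2$ at $21$ and mass $\beta_2$ at $12$. The remaining margins, $(\alpha_0,\alpha_1-\beta_2)$ and $(\beta_0,\beta_1-\alpha_2)$, are strictly positive; couple them independently on $\{0,1\}^2$. This gives a table on $\mathcal T$ with margins $\alpha$ and $\beta$ and with positive mass at $00$ and $11$. For small $t>0$, subtract $t(\delta_{00}+\delta_{11})$ to obtain a measure $\nu$ on $\mathcal T$.

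The quadruple $\bar m$ of Lemma \ref{lem:six} then has complier margins $\alpha$ and $\beta$, and $\bar n=\bar a=t(0,1,1)$. Let $\kappa_d^p$ be the normalized restriction of $c_d$ to $T_d^{-1}(p)$. Since $n$ and $a$ have full support, the conditions of Lemma \ref{lem:embed}(i) hold for small $t$. Hence $\Delta_2\geq t/2>0$.\qed

\section{Proof of Proposition \ref{prop:levels}}\label{app:levels}

Every function on $\mathcal Y^2$ has at most $M^2$ values, so the upper bound follows from Lemma \ref{lem:dist}. For the lower bound, let $k=\lfloor\sqrt M\rfloor-8\geq2$. I construct a quadruple for which $\Theta_{k^4-1}\neq\Theta_{EM}$.

\medskip
\textbf{Part 1: the data.} Define the set of base points
\[
\mathcal B=\big\{-k^e(t,t'):\ e\in\{0,1,2,3\},\ t,t'\in\{0,\dots,k\},\ \min\{t,t'\}\leq1\big\}~.
\]
It has at most $16k$ elements. For $i,j\in\{0,\dots,k-1\}$ and $i',j'\in\{1,\dots,k\}$, define the extra rows and extra columns
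\[
p=(-i,\ i-k^2i')\qquad\text{and}\qquad q=(kj-k^3j',\ -kj)~.
\]
All their coordinates are nonpositive. Since $k^2+16k\leq M$, we can choose sets $X_0,X_1\subseteq\mathbf Z^2$ of $M$ points each, such that $X_0$ contains $\mathcal B$ and the extra rows, and $X_1$ contains $\mathcal B$ and the extra columns.

For $t=N,A,C$, let $\nu_t$ be the counting measure on the $t$-tight cells of $X_0\times X_1$. Let $m$ consist of the margins of this triple, as in \eqref{eq:triple}, and let $\mu^*=\nu_N+\nu_A+\nu_C$. The function $\Gamma(f)=U_m(f)-\mu^*[f]$ is nonnegative, and $\Gamma(g^*)=0$ by \eqref{eq:weak}.

Let $\mathcal E$ be the set of the $k^4$ cells formed by an extra row and an extra column. On $\mathcal E$ we have $q_1\leq-(k-1)\leq p_1$ and $p_2\leq-k(k-1)\leq q_2$. So these cells are $C$-tight, and
\[
g^*(p,q)=p_2+q_1=i+kj-k^2i'-k^3j'
\]
takes $k^4$ distinct values on $\mathcal E$.

\medskip
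\textbf{Part 2: if $\Gamma(f)=0$, then $f$ is an affine function of $g^*$ on $\mathcal E$.} Let $(R,S,\Phi,\Psi)$ be an optimal dual for $f$. Since $\Gamma(f)=\nu_N[R-f]+\nu_A[S-f]+\nu_C[\Phi+\Psi-f]$ vanishes, $f$ equals $R$, $S$ and $\Phi+\Psi$ on the $N$-, $A$- and $C$-tight cells, respectively.

Attach the vector $(R-\Phi,\Phi,R)$ to each row, and the vector $(\Psi,S-\Psi,S)$ to each column. In each vector, the third entry is the sum of the first two. An $NC$, $AC$ or $NA$ tie forces the first, second or third entries, respectively, of its row and its column to agree.

For $b\in\mathcal B$, the cell $(b,b)$ is a tie of all three kinds, so row $b$ and column $b$ carry the same vector. By \eqref{eq:ties}, two base points with the same first coordinate, second coordinate or coordinate sum form the corresponding tie in one of their two orders. Hence the vector at $b$ has the form $(F_1(b_1),F_2(b_2),F_3(b_1+b_2))$, and
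\[
F_1(b_1)+F_2(b_2)=F_3(b_1+b_2)\qquad\text{for all }b\in\mathcal B~.
\]
By adding a constant to $f$ and moving a constant between $\Phi$ and $\Psi$, we may assume that $F_1(0)=F_2(0)=0$. Let $\mathcal N=\{-tk^e:0\leq t\leq k,\ 0\leq e\leq3\}$. The base points $(u,0)$ and $(0,u)$ show that $F_1$, $F_2$ and $F_3$ agree on $\mathcal N$; call their common restriction $F$. The base points $-k^e(t,1)$ give $F(-(t+1)k^e)=F(-tk^e)+F(-k^e)$ for $t<k$. By induction on $e$ and $t$, there is a constant $\beta$ with $F(u)=\beta u$ on $\mathcal N$.

An extra row $p$ has an $NC$ tie with the base column $(p_1,0)$ and an $NA$ tie with the base column $(0,p_1+p_2)$. So $\Phi(p)=\beta p_2$. An extra column $q$ has an $AC$ tie with the base row $(0,q_2)$ and an $NA$ tie with the base row $(q_1+q_2,0)$. So $\Psi(q)=\beta q_1$. Therefore $f=\beta g^*$ on $\mathcal E$, up to the constant added above.

\medskip
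\textbf{Part 3: a perturbation.} Let $L=k^4-1$, and fix $v,v'\in\mathcal E$ with $g^*(v)>g^*(v')$. By Part 2, if $f$ has at most $L$ values and $\Gamma(f)=0$, then $f(v)=f(v')$.

The functions with at most $L$ values form a finite union of linear subspaces, and $\Gamma$ is a maximum of finitely many linear functions. So this set of functions is a finite union of finitely generated cones, on each of which $\Gamma$ is linear. Each generator has either $\Gamma(f)>0$ or $f(v)=f(v')$. Hence there is $\varepsilon\in(0,1)$ such that
\[
\varepsilon\,\big(f(v)-f(v')\big)\leq\Gamma(f)
\]
for every generator, and therefore for every $f$ with at most $L$ values.

The measure $\mu=\mu^*+\varepsilon(\delta_v-\delta_{v'})$ is nonnegative because $\mu^*(v')\geq1$, and the last display shows that $\mu\in\Theta_L(m)$. But $\mu[g^*]>\mu^*[g^*]=U_m(g^*)$, so $\mu\notin\Theta_{EM}(m)$. Normalizing $m$, and identifying each of $X_0$ and $X_1$ with $\mathcal Y$, gives $L^*(M)\geq k^4$.\qed

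\end{document}
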